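# Symmetry Breaking and Local Convergence Rates of the (1+1)–EA with Nonspherical Cauchy Mutations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The (1+1) evolutionary algorithm with independent Cauchy mutations is analyzed on the sphere function in sufficiently large dimension $\ell$. The step size is set by Rudolph's rule, or by a success rule with a fixed target in $(0,1/2)$ and a learning rate between $K/\ell$ and $1$, where $K$ is a large constant. It is shown that the search condenses on the coordinate axes from every nonoptimal starting point. In the long run, in all but an arbitrarily small fixed share of the iterations, one coordinate carries a fraction $1-O(1/\log\ell)$ of the objective function value. The long-run cost of reducing the error by one order of magnitude is almost surely $\Theta(\ell^2/\log\ell)$ iterations. Slower adaptation can avoid this loss. With learning rate $\ell^{-1-\varepsilon}$ and a suitable initial step size, the cost per order of magnitude is $O(\ell^{1+\varepsilon})$ after a short initial phase, with high probability over any polynomial horizon.

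## 1 Introduction

Mutation vectors with independent Cauchy components became popular through "fast" evolutionary programming [1]. Their long steps along the axes help on separable multimodal problems [2]. What they cost in local convergence is usually studied on the sphere function $f(\theta)=\theta'\theta$, $\theta\in\mathbb R^\ell$.

For Gaussian mutations this cost is known. The (1+1) evolutionary algorithm (EA) with the one-fifth success rule [3] needs $\Theta(\ell)$ iterations per order of magnitude [4, 5]; see [6, 7] for larger classes of functions. Independent components with finite fourth moments have asymptotically the same one-step progress [8].

The closest earlier work on the Cauchy case is that of Rudolph [9]. He proposed the step size $\gamma\|\theta\|_1/\ell^2$ and approximated the progress of one step by a multiple of $\alpha^2/\ell^2$, where $\alpha=\|\theta\|_1/\|\theta\|_2\in[1,\sqrt\ell]$. This is compatible with any running time from linear to quadratic. For almost all directions $\alpha^2$ is of order $\ell$, which suggests linear time. Yet his experiments, started at a point with $\alpha^2=\ell$, showed roughly quadratic time. De Nobel et al. [10] also observed a slowdown under the one-fifth rule, and their experiments up to dimension 50 led them to attribute it to step lengths rather than anisotropy. Neither work determines which directions the algorithm actually visits.

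Here that question is answered for large $\ell$, with three results.

- Under Rudolph's rule, and under success rules with learning rate in $[K/\ell,1]$, the parent spends most of its time very close to a coordinate axis (Theorem 3). This happens although the objective function is spherical and all coordinates are mutated alike.
- Under the same rules the long-run cost per order of magnitude has the exact order $\ell^2/\log\ell$ (Theorem 2).
- For suitable initial step sizes and polynomial horizons, lowering the learning rate from $K/\ell$ to $\ell^{-1-\varepsilon}$ reduces this cost to $O(\ell^{1+\varepsilon})$ (Theorem 4).

Informally, selection reduces all large coordinates at nearly the same absolute speed. The largest ones therefore shrink most slowly in relative terms. The step size follows the many small coordinates, and the large ones are left behind. This resembles the coarsening of precipitates [11]. The proof rests on a drift inequality for a ratio of two norms, valid at every location and for every step size.

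Section 2 collects one-step estimates, and Section 3 proves the drift inequalities. Convergence rates and condensation are derived in Section 4. Section 5 treats slow adaptation, and Section 6 concludes.

## 2 One-Step Estimates Under Nonspherical Cauchy Mutations

### 2.1 Notation

Fix $\theta_0\neq0$ and $\eta_0>0$. At iteration $t$ the offspring is $\theta_t+\eta_tZ_t$, where $Z_t$ has independent standard Cauchy components and $\eta_t>0$ is determined by the past. The offspring replaces the parent if its objective function value is smaller. The indicator of this *success* is $S_t$. Expectation given the past is written $\mathsf E_t$, and $\Delta X=X_{t+1}-X_t$. Time indices are omitted when a single step is considered.

Throughout, $\ell$ is sufficiently large. The positive constants $c,C$ may change between occurrences. They are absolute in Sections 2 and 3 unless they carry a subscript.

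Put $x_i=|\theta_i|/\|\theta\|_2$ and

$$\rho=\frac{\eta}{\|\theta\|_2},\quad \alpha=\|x\|_1,\quad s=\ell\rho,\quad w=\rho\alpha,\quad v=s^2+w,\quad \sigma=\frac{s^2}{w}=\frac{\ell^2\eta}{\|\theta\|_1}.$$

After scaling and changes of sign, the parent is $x$ and the offspring is $x-Y$. The $Y_i$ are independent with density $\rho/(\pi(\rho^2+y^2))$. The offspring's gain is

$$D=\sum_iD_i=2x'Y-\|Y\|_2^2,\qquad D_i=2x_iY_i-Y_i^2 .$$

Let $P=\mathsf P\{D>0\}$, let $\tilde x$ be the new parent, and let $R=\|\tilde x\|_2$. Thus $R^2=1-D_+$, where $D_+=\max\{D,0\}$.

Three elementary facts are needed. First, $a'Y$ is Cauchy with scale $\rho\|a\|_1$, so $x'Y$ has scale $w$. Second, bounding the density by $\rho/(\pi y^2)$ gives

$$\mathsf E\min\{Y_i^2,z\}\le2\rho\sqrt z,\qquad\text{hence}\qquad \mathsf P\{\|Y\|_2^2>z\}\le 2s/\sqrt z. \tag{1}$$

Third, $\mathsf P\{|a_i-Y_i|\le r\}\le\frac2\pi\arctan(r/\rho)\le(1+\rho/(2r))^{-1}$ for every $a_i$. By Bernoulli's inequality, every set $I$ of at least $\ell-2$ indices satisfies

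$$\mathsf P\{|a_i-Y_i|\le r\text{ for all }i\in I\}\le C(1+s/r)^{-5}. \tag{2}$$

### 2.2 Success Probability and Upper Bounds on the Progress

**Lemma 1**
One has $\frac12-3\sigma^{1/3}\le P\le C\sigma^{-1/2}$. For each $\gamma>0$ there is $p_\gamma>0$ such that $\sigma\le\gamma$ implies $P\ge p_\gamma$ for large $\ell$.

*Proof:* For $z>0$, (1) and (2) give

$$\tfrac12-\frac wz-\frac{2s}{\sqrt z}\le P\le \frac wz+\frac{Cz}{s^2}.$$

Take $z=w\sigma^{1/3}$ on the left and $z=s\sqrt w$ on the right.

For the last claim, split the indices into $j$ blocks of size at most $2\ell/j$, and put $z=64s^2/j$. Some block $I$ has $\|x_I\|_1\ge\alpha/j$. Then $\mathsf P\{x_I'Y_I>z\}\ge2a$, where $2a$ is the probability that a standard Cauchy variable exceeds $64\gamma$. By (1), $\mathsf P\{\|Y_I\|_2^2>z\}\le1/(2\sqrt j)$, which is at most $a$ for a suitable $j=j(\gamma)$. So this block gains more than $z$ with probability at least $a$.

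By (1), each other block of $Y$ has squared norm at most $z/j$ with probability at least $1/2$. Given this, their total linear term is nonnegative with probability at least $1/2$. Hence $P\ge a2^{-j}$. □

Let $g=\mathsf E\log R^{-2}$ denote the expected logarithmic progress.

**Lemma 2**
One has $\mathsf ED_+\le g\le C(w\log\ell+\ell^{-2})$ and $\mathsf ER^{-2}\le1+C/\ell$.

*Proof:* The first inequality is $u\le-\log(1-u)$. Since $R\ge\min\{1,|1-x'Y|\}$,

$$\mathsf P\{R<r\}\le3rw\quad(r\le\tfrac12),\qquad \mathsf P\{R<r\}\le\min\Big\{1,\frac{w}{1-r}\Big\}\quad(r<1). \tag{3}$$

Insert this into $g=2\int_0^1\mathsf P\{R<r\}\,dr/r$ and split the integral at $1/2$ and $1-\ell^{-2}$. This gives the upper bound on $g$.

Comparison with an exact line search, as in [5, Sect. 4.3], gives $D_+\le(x'Y)^2/\|Y\|_2^2$. By sign symmetry and exchangeability, $\mathsf ED_+\le1/\ell$.

Now let $r\le1/2$ and $A_i=\{|x_i-Y_i|\le\sqrt2\,rx_i\}$, so that $\mathsf P(A_i)\le Cr\rho/x_i$. If $R<r$, then $\sum_ix_i^21_{A_i}\ge1/2$. Therefore

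$$1_{\{R<r\}}\le4\sum_{i,j}x_i^2x_j^2\,1_{A_i}1_{A_j}\,1_{\{|x_k-Y_k|\le r\text{ for all }k\ne i,j\}} .$$

With (2), $w^2\le s^2/\ell$ and $y=s/r$, it follows that

$$\mathsf P\{R<r\}\le C(r\rho+r^2w^2)(1+y)^{-5}\le\frac{Cr^2}{\ell}\,\frac{y}{(1+y)^4}.$$

In $\mathsf ER^{-2}-1=\int_0^12r^{-3}\mathsf P\{R<r\}\,dr$, the range $r\le1/2$ thus contributes at most $C/\ell$. The rest contributes at most $16\,\mathsf ED_+\le16/\ell$. □

### 2.3 The Effect of Selection

The next lemma is a concentration function estimate of Kolmogorov–Rogozin type. Its proof works in every dimension and does not use $\|x\|_2=1$.

**Lemma 3**
For all real $a$ and $z>0$, $\ \mathsf P\{|D-a|\le z\}\le C(z/v)^{1/4}$.

*Proof:* Assume $z<v$ and put $b=\sqrt{zv}$.

Suppose first that $\rho^2+\rho x_i>b$ for some $i$. Condition on the other coordinates. The values of $Y_i$ with $|D-a|\le z$ form a set of length at most $2\sqrt{2z}$. If $x_i\le\rho$, its probability is at most $C\sqrt z/\rho\le C\sqrt{z/b}$. If $x_i>\rho$, the part with $|x_i-Y_i|\ge x_i/2$ has length at most $4z/x_i$, and on the rest the density is at most $C\rho/x_i^2$. The probability is then at most

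$$Cz/(\rho x_i)+C\rho\sqrt z/x_i^2\le C\sqrt{z/b}=C(z/v)^{1/4}.$$

Otherwise let $y_i>0$ solve $y_i^2+2x_iy_i=b$. Then $\rho/2\le y_i\le\min\{\sqrt b,\,b/(2x_i)\}$, and the event $B_i=\{-2y_i\le Y_i\le-y_i\}$ has probability at least $\rho/(8\pi y_i)$. Hence

$$\sum_i\mathsf P(B_i)\ge c\,(s/\sqrt b+w/b)\ge c\sqrt{v/b}.$$

Given $B_i$, the density of $Y_i$ is at most $4/y_i$ and $|dD_i/dY_i|\ge b/y_i$. So the conditional density of $D_i$ is at most $4/b$. Condition on the first $i$ for which $B_i$ occurs and on the other coordinates. This gives the bound $8z/b+\exp(-c\sqrt{v/b})\le C(z/v)^{1/4}$. □

Put $L_i=\log_+(x_i^2/v)$. The following two lemmas have matching leading constants, which is essential in Section 3.

**Lemma 4**
There are absolute constants $c_0\in(0,1]$ and $A>0$ such that

$$\mathsf ED_+\ge c_0P^5v+\frac{2\rho}{\pi}\sum_ix_i(L_i-A)_+ .$$

*Proof:* Write $\mathsf ED_+=\int_0^\infty\mathsf P\{D>z\}\,dz$. By Lemma 3 the integrand is at least $P/2$ for $z\le cP^4v$. So the range $z\le v$ supplies the first term.

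For $z\ge v$ put $\delta=(v/z)^{1/3}$ and

$$E_i=\{D_i>(1+\delta)z\}\cap\{D-D_i\ge-\delta z\text{ and }D_j\le z\text{ for all }j\ne i\}.$$

These events are disjoint, and each implies $D>z$. The two events defining $E_i$ are independent. By (1), the second fails with probability at most

$$C\big(w/(\delta z)+s/\sqrt{\delta z}+w/z\big)\le C\delta .$$

For $0<u<x_i^2$, direct integration gives

$$\mathsf P\{D_i>u\}=\frac1\pi\arctan\frac{2\rho\sqrt{x_i^2-u}}{u+\rho^2}.$$

Take $u=(1+\delta)z$, and use $\rho^2\le\delta z$, $\rho x_i\le\delta z$ and $\arctan y\ge y(1-y)$. The result is

$$\mathsf P(E_i)\ge\frac{2\rho x_i}{\pi z}\Big(1-C\delta-\frac{2z}{x_i^2}\Big)_+ .$$

If $x_i^2>v$, the integral of this bound over $v\le z\le x_i^2$ is at least $(2\rho x_i/\pi)(L_i-3C-2)_+$. Summation over $i$ completes the proof. □

Let $[y]_b=\max\{-b,\min\{b,y\}\}$ and

$$J(m)=\int_0^\infty\min\{1,y\}\,\min\{1,(my)^{1/4}\}\,\frac{dy}{y^2}.$$

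The ratio $J(m)/m^{1/4}$ is nonincreasing and at most $6$. For $m\ge1$ one has $J(m)=5+\log m$. In particular, $J(m)\le6+\log_+m$.

**Lemma 5**
For every $i$ and $b\ge0$, $\ \mathsf E\big(S\,[Y_i]_b\big)\le\dfrac\rho\pi\,J(Cx_ib/v)$.

*Proof:* Pair the values $Y_i=y$ and $Y_i=-y$. For every bounded odd function $\chi$ this yields

$$\mathsf E\big(S\chi(Y_i)\big)=\int_0^\infty\frac{\rho\,\chi(y)\,Q_i(y)}{\pi(\rho^2+y^2)}\,dy,\qquad Q_i(y)=\mathsf P\{|D-D_i-y^2|\le2x_iy\}. \tag{4}$$

If $\rho x_i\le v/4$, apply Lemma 3 to the other $\ell-1$ coordinates. Their parameter is $(\ell-1)^2\rho^2+w-\rho x_i\ge v/4$. If $\rho x_i>v/4$, use $y^2/(\rho^2+y^2)\le y/\rho\le4x_iy/v$. In both cases

$$Q_i(y)\,\frac{y^2}{\rho^2+y^2}\le\min\{1,(Cx_iy/v)^{1/4}\}.$$

Insert this into (4) with $\chi=[\,\cdot\,]_b$ and rescale $y$ by $b$. □

## 3 Drift Toward the Coordinate Axes

For $q>2$ the quantity

$$\Psi=2\log\big(\|\theta\|_q/\|\theta\|_2\big)\in[-\log\ell,\,0]$$

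is smallest on the diagonals and largest on the axes.

**Theorem 1**
For every $\varepsilon>0$ there are $q$, $B$ and $\ell_0$ such that, for all $\ell\ge\ell_0$, all $\theta\ne0$ and all $\eta>0$,

$$\mathsf E\,\Delta\Psi\ \ge\ (c_0P^5-\varepsilon)\,v-B/\ell^2 .$$

*Proof:* Let $U=\|\tilde x\|_q/\|x\|_q$, so that $\mathsf E\Delta\Psi=g-\mathsf E\log U^{-2}$. By Lemmas 2 and 4 it suffices to show

$$\mathsf E\log U^{-2}\le\frac{2\rho}\pi\sum_ix_i(L_i-A)_++\varepsilon v+B/\ell^2. \tag{5}$$

Sums below run over indices with $x_i>0$. Put $\mu_i=x_i^q/\|x\|_q^q$. Both $(\mu_i)$ and $(x_i^2)$ are probability vectors, and $\mu_i/x_i^2$ increases with $x_i$. Chebyshev's association inequality gives

$$\sum_i\mu_i\varphi(x_i)\le\sum_ix_i^2\varphi(x_i)\qquad\text{for nonincreasing }\varphi. \tag{6}$$

Define

$$\psi(y)=1-\min\{2,|1-y|^q\},\qquad H=\sum_i\mu_i\psi(Y_i/x_i).$$

Then $|H|\le1$ and $U^q\ge1-SH$. For $|u|\le1$ one has $-\log\max\{1-u,q^{-q}\}\le u+C_qu^2$. Therefore

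$$\log U^{-2}\le\frac2qSH+C_qH^2+2\log_+\frac1{qU}. \tag{7}$$

*First term.* Bernoulli's inequality gives $\psi(y)\le q[y]_{1/q}$. Put $m_i=Cx_i^2/(qv)$. Since $J(m_i)/x_i$ is nonincreasing in $x_i$, Lemma 5 and (6) yield

$$\frac2q\,\mathsf E(SH)\le\frac{2\rho}\pi\sum_i\mu_i\frac{J(m_i)}{x_i}\le\frac{2\rho}\pi\sum_ix_iJ(m_i).$$

If $x_i^2/v\le\sqrt q$, then $J(m_i)\le Cq^{-1/8}$. Otherwise $J(m_i)\le6+\log_+m_i\le L_i-A$, provided $q$ exceeds an absolute constant. Thus

$$\frac2q\,\mathsf E(SH)\le\frac{2\rho}\pi\sum_ix_i(L_i-A)_++Cq^{-1/8}w .$$

*Third term.* By Jensen's inequality, $U\ge\min\{1,|1-\sum_i\mu_iY_i/x_i|\}$. The sum is Cauchy with scale $\rho\sum_i\mu_i/x_i$, which is at most $w$ by (6). As in (3), $\mathsf P\{U<r\}\le3rw$ for $r\le1/2$. The third term of (7) therefore has expectation at most $6w/q$. Fix $q$ so large that $Cq^{-1/8}+6/q\le\varepsilon/2$.

*Second term.* Both $\psi(y)^2$ and $|\psi(y)+\psi(-y)|$ are at most $C_q\min\{1,y^2\}$. By (1), the second moment of $\psi(Y_i/x_i)$ and the absolute value of its mean are at most $C_q\rho/x_i$. Independence gives

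$$\mathsf EH^2\le C_q\Big(\rho\sum_i\mu_i^2/x_i+w^2\Big)\le C_q\big(\rho/\|x\|_q+v/\ell\big).$$

Hölder's inequality and $\|x\|_2=1$ imply $1/\|x\|_q\le\alpha^{1-2/q}$. Also $\rho\le\sqrt v/\ell$. For every $\delta>0$, two applications of Young's inequality give

$$\rho\,\alpha^{1-2/q}\le\delta w+C_{q,\delta}\,\rho\le2\delta v+C_{q,\delta}/\ell^2 .$$

For small $\delta$ and large $\ell$, the second term of (7) thus has expectation at most $\varepsilon v/2+B/\ell^2$. This proves (5). □

Theorem 1 will confine the parent to a bounded number of important coordinates. A second inequality reduces that number to one. Let $\Xi=\|\theta\|_\infty/\|\theta\|_2$ and $\beta=1-\Xi^2$. Number the coordinates so that $x_1\ge x_2\ge\cdots$.

**Lemma 6**
For all $\theta\neq0$ and $\eta>0$, $\ \mathsf E\,\Delta\Xi\ge\dfrac\rho\pi\log_+(\beta L_1/2)-Cw$.

*Proof:* Put $d=x_1-\|\tilde x\|_\infty$ and $\zeta=1-x_2/x_1$. Since $1/R\ge1+D_+/2$,

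$$\Delta\Xi\ge x_1D_+/2-d-dD_+/2 .$$

Here $d\le\min\{1,|Y_1|\}$ and $D_+\le\min\{1,2|x'Y|\}$. The Cauchy–Schwarz inequality and (1) give $\mathsf E(dD_+)\le C\sqrt{\rho w}\le Cw$.

On a success,

$$d\le\min\{Y_1,\ \zeta x_1+Y_2\}\le[Y_1]_{\zeta x_1}+\min\{|Y_1|,|Y_2|\}.$$

The last minimum has expectation at most $2\rho$. Lemma 5 therefore gives $\mathsf Ed\le(\rho/\pi)\log_+(\zeta x_1^2/v)+C\rho$.

The function $(4+\log_+(y^2/v))/\sqrt y$ is nonincreasing. For $i\ge2$ with $x_i>0$ this implies

$$(L_i+4)/x_i\ge L_1/\sqrt{x_1x_i}\ge(1+\zeta/2)L_1/x_1 .$$

Multiply by $x_1x_i^2$, sum, and add the term $i=1$ to obtain $x_1\sum_ix_i(L_i+4)\ge L_1(1+\zeta\beta/2)$. Together with Lemma 4,

$$\mathsf E\Delta\Xi\ge\frac\rho\pi\Big[L_1+\frac{\zeta\beta L_1}2-\log_+\frac{\zeta x_1^2}v\Big]-Cw .$$

If $\zeta x_1^2\le v$, the bracket is at least $L_1$. Otherwise it equals $\zeta\beta L_1/2+\log(1/\zeta)$. Since $u\ge\log_+u$, it is at least $\log_+(\beta L_1/2)$ in both cases. □

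## 4 Convergence Rates and Condensation

Two kinds of step size control are considered.

**(a)** Any rule with $\gamma_1\le\ell^2\eta_t/\|\theta_t\|_1\le\gamma_2$ for all $t$, where $\gamma_1,\gamma_2>0$ are fixed. Rudolph's rule has $\gamma_1=\gamma_2=0.713$. By Lemma 1, this class contains every rule that keeps the success probability in a fixed compact subinterval of $(0,1/2)$.

**(b)** The success rule with fixed target $p\in(0,1/2)$ and learning rate $\kappa$,

$$\eta_{t+1}=\eta_t\exp\big(\kappa(S_t-p)\big), \tag{8}$$

where $K/\ell\le\kappa\le1$ and $K=K(p)$ is a sufficiently large constant. For large $\ell$ this includes the setting $p=1/5$, $\kappa=(\ell+1)^{-1/2}$ of [10].

In this section the constants and the minimal dimension may depend on $\gamma_1,\gamma_2$ or $p$. They do not depend on $\kappa$ or on the initial state.

Write $\langle X\rangle=T^{-1}\sum_{t<T}X_t$, with limits taken as $T\to\infty$. If $(X_t)$ is adapted and $\sup_t\mathsf EX_t^2<\infty$, then almost surely

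$$\langle X_{t+1}-\mathsf E_tX_{t+1}\rangle\to0\qquad\text{and}\qquad\langle\mathsf E_t\Delta X\rangle\to0. \tag{9}$$

The first statement is the strong law for martingale differences with bounded second moments. The second follows by telescoping, because $\sum_T\mathsf EX_T^2/T^2<\infty$ implies $X_T/T\to0$.

### 4.1 The Order of the Convergence Rate

**Theorem 2**
Under (a) or (b), for large $\ell$ and every initial state, almost surely

$$c\,\frac{\log\ell}{\ell^2}\le\liminf_{T\to\infty}\frac1T\log\frac{f(\theta_0)}{f(\theta_T)}\le\limsup_{T\to\infty}\frac1T\log\frac{f(\theta_0)}{f(\theta_T)}\le C\,\frac{\log\ell}{\ell^2}.$$

Moreover, for every $T$,

$$\mathsf E\log\frac{f(\theta_0)}{f(\theta_T)}\le C\Big(\frac T{\ell^2}+\log\ell+\frac{s_0^2}\kappa\Big)\log\ell, \tag{10}$$

where $s_0=\ell\eta_0/\|\theta_0\|_2$, and the term $s_0^2/\kappa$ is omitted under (a).

*Proof:* Let $p_0=p_{\gamma_2}$ from Lemma 1 under (a), and $p_0=p/56$ under (b). Let $I_t$ be the indicator of $P_t\ge p_0$. Under (a), $I_t=1$ for all $t$.

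*Step 1: control of the step size.* Consider (b). As in [6], powers of the normalized step size serve as drift functions. For $j=1,2$,

$$s_{t+1}^j/s_t^j=e^{j\kappa(S-p)}R^{-j}\le e^{j\kappa(S-p)}+e^2(R^{-2}-1).$$

By Lemma 2 the conditional expectation is at most $1-\kappa p/2+7\kappa P+C/\ell$. For large $K$ this gives

$$\mathsf E_t\Delta(s^j)\le\kappa s^j(7I-p/4). \tag{11}$$

By (2), $\mathsf E(s/\|x-Y\|_2)^4\le C$. Distinguishing failure from success gives $\mathsf E_ts_{t+1}^4\le e^{-4\kappa p}s_t^4+C$. Hence $\sup_t\mathsf Es_t^4<\infty$, and (9) applies to $s$ and $s^2$.

Next put $h=(1/2-p)/2$, $\rho_*=(h/3)^3/\ell^2$ and $V=(\rho_*/\rho)^h$. Always $V_{t+1}\le V_te^{-h\kappa(S-p)}$. If $V_t\ge1$, then $\sigma\le(h/3)^3$, so $P\ge p+h$ by Lemma 1. Hoeffding's lemma then gives, for $j=1,2$,

$$\mathsf E_te^{-jh\kappa(S-p)}\le\exp(-jh^2\kappa+j^2h^2\kappa^2/8)\le1-h^2\kappa/4 .$$

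If $V_t<1$, then $V_{t+1}^j\le V_t^j+\kappa/2$. In both cases

$$\mathsf E_tV_{t+1}^j\le(1-h^2\kappa/4)V_t^j+\kappa .$$

The case $j=2$ shows that (9) applies to $V$. The case $j=1$ then yields

$$\limsup\big\langle(\ell^2\rho)^{-h}\big\rangle\le C. \tag{12}$$

By Jensen's inequality, $\liminf\langle\rho\rangle\ge c/\ell^2$. Averaging (11) with $j=1$ now gives

$$\liminf\langle\rho I\rangle\ge\frac p{28}\liminf\langle\rho\rangle\ge c/\ell^2. \tag{13}$$

Under (a) one has $\rho\ge\gamma_1/\ell^2$, so (12), with $h=1$, and (13) are immediate.

*Step 2: the upper bounds.* The aim is a potential $\Lambda\le0$ with

$$\mathsf E_t\Delta\Lambda\ge\varepsilon v-B/\ell^2 \tag{14}$$

for constants $\varepsilon,B>0$. Under (a), take $\Lambda=\Psi$ and $\varepsilon=c_0p_0^5/2$ in Theorem 1.

Under (b), take $a=c_0p_0^5/14$, $\varepsilon=ap/16000$ and $\Lambda=\Psi-as^2/\kappa$. Theorem 1 and (11) give

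$$\mathsf E_t\Delta\Lambda\ge14avI+as^2(p/4-7I)-\varepsilon v-B/\ell^2 .$$

If $I=1$, then (14) follows from $s^2\le v$. If $I=0$, then $P<1/4$, so $\sigma>12^{-3}$ by Lemma 1. Hence $s^2\ge v/2000$, and (14) follows again.

From (14), (9) and $\Psi\ge-\log\ell$ one obtains

$$\limsup\langle v\rangle\le\frac C{\ell^2},\qquad\sum_{t<T}\mathsf Ev_t\le C\Big(\frac T{\ell^2}+\log\ell+\frac{s_0^2}\kappa\Big), \tag{15}$$

without the last term under (a). By Lemma 2 the variables $\log R_t^{-2}$ have bounded second moments. So (9) gives

$$T^{-1}\log\big(f(\theta_0)/f(\theta_T)\big)-\langle g\rangle\to0 .$$

Both upper bounds now follow from (15) and $g\le C(v\log\ell+\ell^{-2})$.

*Step 3: the lower bound.* By (13) it suffices to show $g\ge c\rho\log\ell$ whenever $P\ge p_0$. If $\alpha\ge\log\ell$, the first term in Lemma 4 gives this.

Let $\alpha<\log\ell$. By Lemma 1, $\sigma\le C$, so $v=(1+\sigma)\sigma\alpha^2/\ell^2\le C\alpha^2/\ell^2$. Every coordinate with $x_i\ge1/(2\alpha)$ thus has $x_i^2/v\ge c\ell^2/\alpha^4$. For large $\ell$ this implies $L_i-A\ge\log\ell$. The other coordinates contribute at most $1/2$ to $\sum_ix_i^2$, so the coordinates with $x_i\ge1/(2\alpha)$ sum to at least $1/2$. The second term in Lemma 4 is therefore at least $(\rho/\pi)\log\ell$. □

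### 4.2 Condensation on a Single Coordinate

**Theorem 3**
Under (a) or (b), for every $\delta>0$ there is $C_\delta$ such that, for large $\ell$ and every initial state, almost surely

$$\liminf_{T\to\infty}\frac1T\,\#\Big\{t<T:\ \|\theta_t\|_\infty^2\ge\Big(1-\frac{C_\delta}{\log\ell}\Big)f(\theta_t)\Big\}\ge1-\delta .$$

*Proof:* Since $\Xi$ is bounded, Lemma 6, (9) and (15) give

$$\limsup\big\langle\ell^2\rho\,\log_+(\beta L_1/2)\big\rangle\le C .$$

Apply Markov's inequality to this time average and to those in (12) and (15). There is $M=M(\delta)\ge1$ such that, outside a set of iterations of upper density at most $\delta$,

$$\ell^2v\le M,\qquad\ell^2\rho\ge1/M,\qquad\ell^2\rho\,\log_+(\beta L_1/2)\le M .$$

At these iterations $\alpha\le M^2$ and $\beta L_1\le2e^{M^2}$. Since $x_1\ge1/\alpha$, also $L_1\ge\log(\ell^2/M^5)$. For $\ell\ge M^5$ it follows that $\beta\le2e^{M^2}/\log\ell$. For $\ell<M^5$ this bound exceeds $1$ and holds trivially. □

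The theorem allows the dominant coordinate to change during the run. Its proof also shows that the ratio $\alpha_t$, left undetermined in [9], is bounded independently of $\ell$ in most iterations.

## 5 Implications for Step Size Adaptation

Condensation arises when the step size runs ahead of the largest coordinates. This suggests limiting the speed at which the step size can fall.

In this section lengths are measured in units of $\ell\eta$. Thus $y_i=|\theta_i|/(\ell\eta)$, the $Y_i$ have scale $1/\ell$, and $D_i=2y_iY_i-Y_i^2$. Let $\tilde y$ be the new parent in the same units.

**Lemma 7**
Let $q\ge4$ be even and $N=(\ell^{-1}\sum_iy_i^{q-1})^{1/(q-1)}$. If $\|y\|_\infty\le\ell$, then

$$\mathsf E\|\tilde y\|_q^q-\|y\|_q^q\le-cN^{q-1}+C_q(\log\ell)^{q-1}.$$

*Proof:* Let $G=\sum_j(D_j)_+$ and $G_i=G-(D_i)_+$. On a success, $-D_i\le G_i$. Let $\chi_i$ be the odd function equal to $y_i^q-(y_i-u)^q$ for $0\le u\le y_i$ and to $0$ for $u>y_i$. On a success,

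$$(y_i-Y_i)^q-y_i^q+\chi_i(Y_i)\le C_q\big(y_i^{q-2}+G_i^{q/2-1}\big)\min\{Y_i^2,G_i\}. \tag{16}$$

There are three cases.

- For $0\le Y_i\le2y_i$ the left side is nonpositive.
- For $Y_i<0$ it is at most $C_q(y_i^{q-2}Y_i^2+Y_i^q)$, and $Y_i^2\le-D_i\le G_i$.
- For $Y_i>2y_i$ it equals $(y_i^2+|D_i|)^{q/2}-y_i^q$, and $|D_i|\le\min\{Y_i^2,G_i\}$.

Put $r=(q-1)/2$. Since $G_i$ is independent of $Y_i$, (1) bounds the expected sum of the right sides of (16) by $C_q(N^{q-2}\,\mathsf EG^{1/2}+\mathsf EG^r)$.

From $D_j\le y_j^2$ and $\mathsf P\{D_j>z\}\le\min\{1,y_j/(\ell z)\}$ one obtains

$$\mathsf EG\le CN\log\ell,\qquad\sum_j\mathsf E(D_j)_+^r\le3N^{q-2}.$$

Rosenthal's inequality for independent nonnegative summands [12] states, for $r\ge1$, that $\mathsf EG^r\le C_r\big((\mathsf EG)^r+\sum_j\mathsf E(D_j)_+^r\big)$. The expected sum is therefore at most

$$C_q\big(N^{q-3/2}\sqrt{\log\ell}+(N\log\ell)^{(q-1)/2}+N^{q-2}\big). \tag{17}$$

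By (4), in the present units, $\mathsf E(S\chi_i(Y_i))\ge0$ for every $i$. For $y_i/2\le u\le y_i$ one has $\chi_i(u)\ge y_i^q/2$ and

$$Q_i(u)\ge\mathsf P\{|D-D_i|\le3y_i^2/4\}\ge1-C(N/y_i^2+1/y_i).$$

This is at least $1/2$ if $y_i\ge y_*=C(1+\sqrt N)$ with $C$ large. For such $i$, (4) gives $\mathsf E(S\chi_i(Y_i))\ge cy_i^{q-1}/\ell$. Hence

$$\sum_i\mathsf E\big(S\chi_i(Y_i)\big)\ge c\,(N^{q-1}-y_*^{q-1}).$$

Subtract this from (17). Young's inequality absorbs all lower powers of $N$ and gives the claim. □

**Theorem 4**
Fix $p\in(0,1/2)$, $\varepsilon\in(0,1)$ and $m\in\mathbb N$, and let $\ell$ be sufficiently large. Use rule (8) with $0<\kappa\le\ell^{-1-\varepsilon}$, and assume $\|\theta_0\|_\infty/\ell\le\eta_0\le\|\theta_0\|_2$. With probability at least $1-2\ell^{-m}$,

$$f(\theta_t)\le\ell^{m+2}e^{-p\kappa t/2}f(\theta_0)\qquad\text{for all }t\le\ell^m .$$

*Proof:* Let $M=\ell^{\varepsilon/3}$, and let $\tau$ be the first iteration with $\|y\|_\infty>M$. Fix an even $q\ge6(m+1)/\varepsilon$ and put $\Phi=\|y\|_q^q$.

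The change of units after one step gives $\Phi_{t+1}\le e^{q\kappa}\|\tilde y\|_q^q$. For $t<\tau$,

$$(e^{q\kappa}-1)\Phi_t\le2q\kappa M\ell N^{q-1}\le2q\,\ell^{-2\varepsilon/3}N^{q-1}.$$

Lemma 7 therefore gives $\mathsf E_t\Phi_{t+1}\le\Phi_t+\ell$ for $t<\tau$ and large $\ell$. Since $\Phi_0\le\ell$, optional stopping yields

$$\mathsf P\{\tau\le\ell^m\}\le(\ell+\ell^{m+1})/M^q\le\ell^{-m}.$$

Now let $W_t=\eta_t\|\theta_t\|_2$, so that $W_{t+1}/W_t=Re^{\kappa(S-p)}$. For $t<\tau$ one has $s^2\ge1/(\ell M^2)\ge\kappa\ell^{\varepsilon/3}$. If $P\ge p/8$, then $R\le1-D_+/2$ (in the units of Section 2) and Lemma 4 give

$$\mathsf E_tW_{t+1}/W_t\le e^\kappa\big(1-c_0(p/8)^5s^2/2\big)\le e^{-\kappa}.$$

If $P<p/8$, then

$$\mathsf E_tW_{t+1}/W_t\le e^{-p\kappa}(1+2\kappa P)\le e^{-p\kappa/2}.$$

Thus $e^{p\kappa t/2}W_t$, stopped at $\tau$, is a nonnegative supermartingale. The probability that it ever exceeds $\ell^mW_0$ is at most $\ell^{-m}$. Finally, $W_0\le f(\theta_0)$, and $f(\theta_t)=\ell W_t/s_t\le\ell^2W_t$ for $t<\tau$. □

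The two regimes can be compared on the same task. Start from $\theta_0=(1,\dots,1)'$ with $\eta_0=1/\ell$, so that $s_0^2=1/\ell$. Suppose the error is to be reduced by $k$ orders of magnitude, where $k\ge C\log^2\ell$ and $k$ is polynomially bounded in $\ell$.

- For every $\kappa\in[K/\ell,1]$, more than $ck\ell^2/\log\ell$ iterations are needed with probability at least $1/2$. This follows from (10) and Markov's inequality.
- For $\kappa=\ell^{-1-\varepsilon}$, Theorem 4 shows that $O(k\ell^{1+\varepsilon})$ iterations suffice with high probability.

In this sense the success rule has a transition at learning rate $\ell^{-1+o(1)}$.

## 6 Conclusions

In high dimension, the usual step size controls for the (1+1)–EA with nonspherical Cauchy mutations drive the parent toward a coordinate axis of the sphere problem. The resulting cost is $\Theta(\ell^2/\log\ell)$ iterations per order of magnitude. This accounts for the nearly quadratic running time observed in [9] and identifies its logarithmic correction.

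Most of this cost is due to the step size control. For suitable initial step sizes and polynomial horizons, a learning rate slightly below $1/\ell$ restores nearly linear cost with the same mutation distribution.

The constants and the minimal dimension have not been optimized, so the theorems make no numerical predictions for small $\ell$. The infinite-horizon rate for $\kappa=\ell^{-1-\varepsilon}$ is not determined here, and lognormal self-adaptation is not covered.

## References

[1] X. Yao, Y. Liu, and G. Lin. Evolutionary programming made faster. *IEEE Transactions on Evolutionary Computation*, 3(2):82–102, 1999.

[2] N. Hansen, F. Gemperle, A. Auger, and P. Koumoutsakos. When do heavy-tail distributions help? In *Parallel Problem Solving from Nature, PPSN IX*, pages 62–71. Springer, 2006.

[3] I. Rechenberg. *Evolutionsstrategie.* Frommann-Holzboog, Stuttgart, 1973.

[4] J. Jägersküpper. Algorithmic analysis of a basic evolutionary algorithm for continuous optimization. *Theoretical Computer Science*, 379(3):329–347, 2007.

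[5] Y. Akimoto, A. Auger, and T. Glasmachers. Drift theory in continuous search spaces: Expected hitting time of the (1+1)-ES with 1/5 success rule. In *Proceedings of GECCO 2018*. arXiv:1802.03209.

[6] A. Auger and N. Hansen. Linear convergence on positively homogeneous functions of a comparison based step-size adaptive randomized search: the (1+1) ES with generalized one-fifth success rule. arXiv:1310.8397, 2013.

[7] D. Morinaga, K. Fukuchi, J. Sakuma, and Y. Akimoto. Convergence rate of the (1+1)-evolution strategy on locally strongly convex functions with Lipschitz continuous gradient. arXiv:2209.12467, 2022.

[8] G. Rudolph. Asymptotical convergence rates of simple evolutionary algorithms under factorizing mutation distributions. In *Artificial Evolution (AE'97)*. Springer, 1998.

[9] G. Rudolph. Local convergence rates of simple evolutionary algorithms with Cauchy mutations. *IEEE Transactions on Evolutionary Computation*, 1(4):249–258, 1997.

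[10] J. de Nobel, D. Vermetten, H. Wang, A. V. Kononova, G. Rudolph, and T. Bäck. Abnormal mutations: Evolution strategies don't require Gaussianity. In *Proceedings of GECCO 2025*, pages 701–709. arXiv:2502.03148.

[11] I. M. Lifshitz and V. V. Slyozov. The kinetics of precipitation from supersaturated solid solutions. *Journal of Physics and Chemistry of Solids*, 19:35–50, 1961.

[12] H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, 8:273–303, 1970.
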